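# Exact Learning of Directed Networks of Linear Dynamical Systems from Few Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ diffusively coupled linear agents of order at most $l$, driven by unmeasured inputs with unknown spectra. The Wiener phase test of Talukdar et al. recovers the undirected topology of such a network, outside an exceptional set of parameters, from a condition on all frequencies. We recover the directed graph and all its transfer functions from finitely many frequencies, with no exceptional set. For first order agents, one frequency and one eigenvalue problem suffice. For agents of any order, a polynomial time algorithm succeeds from the exact spectrum at any $n^2l+1$ frequencies. With further frequencies, it also tolerates arbitrary corruption at unknown locations. For $l\ge3$, the least number of frequencies that determines the graph is $\Theta(nl)$.

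## 1 Introduction

Power grids, buildings and teams of communicating agents are modeled as networks in which each node responds to the differences between its own state and those of its neighbors. The links are often unknown and have to be learned before the network can be monitored or controlled. Active methods learn them by injecting signals or grounding nodes. If the system cannot be disturbed, one has only the fluctuations caused by unmeasured inputs, summarized by their power spectral density (PSD) matrix.

In [2], multivariate Wiener filters are shown to reveal the true links, together with spurious links between nodes that share a child. Talukdar et al. [1] prove that under diffusive coupling the filter of a spurious link has phase $\pi$ at every frequency. Deleting such links yields the undirected topology, unless a true link has the same phase. In [3], the authors use one frequency and obtain sample complexity bounds, provided that the filter of every true link has a nonzero imaginary part. Latent nodes and correlated inputs are treated under structural conditions in [4], [5].

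Directions and weights are available under other assumptions. Shahrampour and Preciado [6] work at one frequency, with known identical agents and *identical* input spectra. Their method is passive for symmetric networks and for networks without reciprocal links, while a general directed network requires grounding every node in turn. Hayden, Yuan and Gonçalves [7] prove that a minimum phase directed network is determined by its *entire rational* spectrum; see also [8]. In [9], conservation networks are learned when the input spectrum is known. Blind identification of general polynomial channels asks for distinct input spectra [10].

*Our Contribution:* We strengthen the main result of [1] in four respects.

- The exceptional parameters are removed.
- Directions, weights and nodal dynamics are recovered, up to the unavoidable scaling of each nodal equation.
- An explicit finite number of arbitrarily placed frequencies is used. This number is one for consensus and thermal networks.
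- The inputs may be correlated at some unknown frequencies among those used.

The input spectra may be equal or unequal and need not be rational. Their values at different frequencies are therefore unrelated, and the data cannot be interpolated to the full spectrum required in [7]. We also determine the number of frequencies needed, up to a constant factor, for every $l\ge3$.

Several tools are borrowed. The null vector of the Laplacian is used in [6] to find a common input level, and we use it to find $n$ different levels. We also use invariant subspaces of companion matrices [11], the error locator of Welch and Berlekamp [12], the idea of Wiener–Hopf factorization [13], Bristol's relative gains [14] and Foster's reactance functions [15].

Section 2 fixes the model, and Section 3 states the problem and the main result. Section 4 gives the reconstruction procedures and all proofs. Section 5 works through examples, and Section 6 concludes.

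## 2 Preliminaries

Following [1], the measured signals $x_1,\dots,x_n$, $n\ge2$, obey

$$\sum_{m=1}^{l}a_{m,i}\frac{d^mx_i}{dt^m}=\sum_{j\ne i}b_{ij}(x_j-x_i)+p_i,\qquad a_{m,i}\in\mathbb R,\quad b_{ij}\ge0,\tag{1}$$

where the $p_i$ are zero mean, jointly wide sense stationary inputs. Put $\sigma_i(s)=\sum_m a_{m,i}s^m$. Let $\Lambda$ be the Laplacian, so that $\Lambda_{ij}=-b_{ij}$ for $i\neq j$ and $\Lambda\mathbf 1=0$. Define

$$L(s)=\operatorname{diag}(\sigma_i(s))+\Lambda,$$

and denote its $i$th row by $\ell_i$. We write $\iota=\sqrt{-1}$ and $F^\sim(s)=F(-s)^T$. If $F$ has real coefficients, then $F^\sim(\iota\omega)=F(\iota\omega)^*$.

**Graphical Representation:** The *generative graph* has an edge from $j$ to $i$ when $b_{ij}>0$, and the *topology* is its undirected version. The edge transfer functions are $H_{ij}=-L_{ij}/L_{ii}$, $i\ne j$. They determine the generative graph. They also determine all coefficients of each node that has a parent, up to a factor common to that node. This factor cannot be identified, because it can be absorbed into $p_i$.

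Since $L(0)\mathbf 1=0$, system (1) always has a mode at the origin. We take stability to mean that every other mode decays.

**Definition 1 (Admissible network).** The network is *admissible* if no $\sigma_i$ is the zero polynomial and $\det L(s)=s\chi(s)$, where $\chi$ has no zero in $\operatorname{Re}s\ge0$.

The three applications in [1] are the following.

1. Consensus: $\sigma_i=s$.
2. Thermal RC networks: $\sigma_i=C_is$.
3. Swing dynamics of power grids: $\sigma_i=a_{2,i}s^2+a_{1,i}s$.

For $\omega>0$, the PSD matrices of the states and inputs satisfy

$$\Phi_X(\omega)=L(\iota\omega)^{-1}\Phi_P(\omega)L(\iota\omega)^{-*}.\tag{2}$$

If the common mode drifts, $\Phi_X$ is read as the PSD of $\dot x$ divided by $\omega^2$. The bilinear discretization in [1] only relabels frequencies, so our results apply to it as well.

## 3 Topology Learning

The data are Hermitian matrices $\Phi_1,\dots,\Phi_q$, called *samples*, at distinct positive frequencies $\omega_1,\dots,\omega_q$. Put $s_r=\iota\omega_r$. The bound $l$ is known, while the coefficients in (1) and the input spectra are unknown.

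**Definition 2 (Reliable sample).** The sample $\Phi_r$ is *reliable* for $L$ if $L(s_r)\Phi_rL(s_r)^*$ is diagonal and positive definite.

By (2), $\Phi_X(\omega_r)$ is reliable when the inputs are uncorrelated and have positive power at $\omega_r$. We allow up to $c$ unreliable samples, whose positions and values are arbitrary. The setting of [1] is $c=0$.

### 3.1 The Wiener Phase Test

With $K=\Phi_X^{-1}$, the Wiener filter that estimates $x_j$ from the other signals has entries $W_{ji}=-K_{ji}/K_{jj}$ [2], [3]. The test of [1] discards a link if $W_{ji}$ is negative at all frequencies.

Its exceptional set contains natural networks. Take a symmetric triangle with $b_{12}=1$, $b_{13}=b_{23}=4$, $\sigma_i=s$ and $\Phi_P=I$. Then

$$K=\Lambda^2+\omega^2I=\begin{pmatrix}42&6&-48\\6&42&-48\\-48&-48&96\end{pmatrix}+\omega^2I.\tag{3}$$

Here $W_{12}<0$ for all $\omega$, so the true link between nodes 1 and 2 is discarded. A test based on imaginary parts finds no links at all.

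### 3.2 Main Result

**Theorem 1.** *Consider admissible networks with $n$ nodes and order at most $l$, and $q$ samples at any distinct positive frequencies, at most $c$ of them unreliable.*

*(a) If $l=1$, one reliable sample determines $H$ through the formula (6).*

*(b) If $q>n^2l+(n+1)c$, Algorithm 1 computes $H$. It uses a number of exact arithmetic operations and comparisons polynomial in $n,l,q$, together with the roots of one univariate polynomial of polynomially bounded degree.*

*(c) If $q\ge2nl+2c$, the samples determine $H$.*

*(d) If $l\ge3$ and $q\le(n-1)\lfloor(l+1)/4\rfloor+2c$, then for every choice of frequencies there are samples that do not determine the generative graph.*

The four parts are proved as Theorems 2–5.

## 4 Exact Reconstruction of the Generative Graph

### 4.1 Reconstruction from One Frequency

The first result covers more than first order agents.

**Theorem 2.** *Let $\sigma_i=C_i\sigma$, where the polynomial $\sigma$ is known and the real numbers $C_i\ne0$ are unknown. Put $A=\operatorname{diag}(C_i)^{-1}\Lambda$. Let $\zeta=\sigma(\iota\omega)=\alpha+\iota\gamma$ with $\gamma\neq0$. Assume that $0$ is a semisimple eigenvalue of $A$ and that every other eigenvalue satisfies*

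$$\operatorname{Re}\lambda>\max(0,-2\alpha).\tag{4}$$

*From the inverse $K$ of a reliable sample at $\omega$, form*

$$d=-\gamma^{-1}\operatorname{Im}(K\mathbf 1/\zeta),\qquad D=\operatorname{diag}(d),\qquad N=\gamma^{-1}\operatorname{Im}K,\qquad Q=\operatorname{Re}K-\gamma^2D,\tag{5}$$

$$\mathcal C=\begin{pmatrix}0&I\\D^{-1}Q&-D^{-1}N\end{pmatrix},$$

*where real and imaginary parts are taken entrywise. Let the columns of $\binom{V_1}{V_2}$ be a basis of the spectral subspace of $\mathcal C$ for $\operatorname{Re}z>|\alpha|$. Let the columns of $V_0$ be a basis of $\ker(Q-\alpha N-\alpha^2D)$. Then*

$$A=[\,V_2-\alpha V_1,\ 0\,]\,[\,V_1,\ V_0\,]^{-1},\qquad H_{ij}=-\frac{A_{ij}}{\sigma+A_{ii}}.\tag{6}$$

*For $\sigma=s$, the assumptions hold at every $\omega>0$ if the network is admissible. They also hold on any directed graph, connected or not, if all $C_i>0$.*

**Proof.** By reliability, $K=(A+\zeta I)^*D_0(A+\zeta I)$ for some $D_0=\operatorname{diag}(d_0)\succ0$. Since $A\mathbf 1=0$,

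$$K\mathbf 1/\zeta=A^Td_0+\bar\zeta d_0.$$

Taking imaginary parts gives $d=d_0$. Put $R=A+\alpha I$. Expanding $K=(R^T-\iota\gamma I)D(R+\iota\gamma I)$ gives $Q=R^TDR$ and $N=R^TD-DR$. Hence $Q-NR=DR^2$, and

$$\mathcal C\begin{pmatrix}I&0\\R&I\end{pmatrix}=\begin{pmatrix}I&0\\R&I\end{pmatrix}\begin{pmatrix}R&I\\0&-D^{-1}R^TD\end{pmatrix}.$$

The eigenvalues of $\mathcal C$ are therefore $\pm(\lambda+\alpha)$, where $\lambda$ runs over the eigenvalues of $A$. By (4), those with real part greater than $|\alpha|$ are exactly the numbers $\lambda+\alpha$ with $\lambda\ne0$, and they all come from the upper block. Since $0$ is semisimple, their spectral subspace is $\{(v,Rv):v\in\operatorname{range}A\}$. Thus $V_1$ is a basis of $\operatorname{range}A$, and $AV_1=V_2-\alpha V_1$.

Next,

$$Q-\alpha N-\alpha^2D=(A^T+2\alpha I)DA.$$

This matrix has kernel $\ker A$. For $\alpha=0$ this follows from $D\succ0$, and for $\alpha\ne0$ the first factor is invertible by (4). Since $\operatorname{range}A$ and $\ker A$ are complementary, (6) follows.

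For $\sigma=s$ we have $\alpha=0$. If the network is admissible, $\det(sI+A)$ is a constant multiple of $s\chi(s)$, which gives the assumptions. If all $C_i>0$, then $A$ is a Laplacian and Gershgorin's theorem gives (4). In that case $e^{-tA}$ is stochastic for $t\ge0$, hence bounded, so $0$ is semisimple. ∎

The formula is stable under estimation error.

**Corollary 1.** *In Theorem 2, suppose that $0$ is a simple eigenvalue of $A$. Apply (5) and (6) to a Hermitian estimate $\hat\Phi$ of the sample $\Phi$, using $V_0=\mathbf 1$ and the $n-1$ eigenvalues of $\mathcal C$ with largest real part. There are $\epsilon,\kappa>0$, depending on $\Phi$ and $\zeta$, such that*

$$\|\hat A-A\|\le\kappa\|\hat\Phi-\Phi\|\qquad\text{whenever }\|\hat\Phi-\Phi\|\le\epsilon.$$

**Proof.** Near $\Phi$, the matrix $\mathcal C$ is a smooth function of $\hat\Phi$. At $\Phi$, a vertical line separates the selected eigenvalues from the others, so their Riesz projector is smooth nearby. Applying it to the true basis gives a smooth basis. The matrix inverted in (6) stays invertible, and (6) does not depend on the choice of basis. Thus $\hat A$ is smooth near $\Phi$. ∎

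Given a consistent estimate of the sample, thresholding the off-diagonal entries of $\hat A$ at any fixed positive level below the smallest nonzero $|A_{ij}|$ therefore returns the generative graph with probability tending to one.

**Interpretation for Flow Networks.** A common shift of all states produces no flow. For first order agents, this turns the row sums of the Wiener filters into measurements of the inputs:

$$1-\sum_{i\ne j}\operatorname{Re}W_{ji}=\frac{\omega^2d_j}{K_{jj}},\qquad d_j=\frac{C_j^2}{\Phi_{p_j}(\omega)}.$$

One sample contains $n^2$ real numbers. Theorem 2 extracts exactly that many unknowns, namely $n$ input levels and $n(n-1)$ weights.

### 4.2 Reconstruction for Agents of Any Order

The $\sigma_i$ are now unknown and may have different degrees. We first remove the mode at the origin by the known matrix

$$J(s)=I+\frac{\mathbf 1\mathbf 1^T}{ns},\qquad J(s)^{-1}=I-\frac{\mathbf 1\mathbf 1^T}{n(s+1)}.$$

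**Lemma 1.** *Let $L$ be admissible, and let $a_is^{l_i}$ be the leading term of $\sigma_i$. Put $\Gamma=\operatorname{diag}(a_i(s+1)^{l_i})$ and $M=\Gamma^{-1}LJ$. Then $LJ$ is a polynomial matrix with determinant $(s+1)\chi$. Moreover, $M$ and $M^{-1}$ have no poles in $\operatorname{Re}s\ge0$, and $M(\infty)=I$.*

**Proof.** The entries of $L\mathbf 1$ are the $\sigma_i$, which are divisible by $s$, so $LJ$ is polynomial. Since $\det J=(s+1)/s$, its determinant is $(s+1)\chi$. The claim about poles follows. Finally, $l_i\ge1$ for all $i$, so both $\Gamma^{-1}L$ and $J$ tend to $I$ at infinity. ∎

The true spectrum cannot be recovered between the samples. We instead construct a polynomial matrix that the same $L$ diagonalizes. Let $\mathcal Z$ be the real vector space of all $Z\in\mathbb R[s]^{n\times n}$ with

$$\deg Z\le2(l+c),\qquad\operatorname{tr}(Z(s_r)\Phi_r)=0\quad(r=1,\dots,q),\tag{7}$$

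and let

$$\mathcal N=\{X\in\mathbb R(s)^{n\times n}:\operatorname{tr}(ZX)\equiv0\text{ for all }Z\in\mathcal Z\}.\tag{8}$$

Both spaces are computed from the samples alone.

**Lemma 2.** *Let $L$ be admissible, with at most $c$ unreliable samples, and let $q>n^2l+(n+1)c$. Then $LXL^\sim$ is diagonal for every $X\in\mathcal N$. For each $i$, some $X\in\mathcal N$ has $(LXL^\sim)_{ii}\not\equiv0$.*

**Proof.** For $i\ne j$, the matrix $Z_{ij}=\ell_j^\sim\ell_i$ has degree at most $2l$ and satisfies $\operatorname{tr}(Z_{ij}X)=(LXL^\sim)_{ij}$. It therefore obeys the equation in (7) at every reliable sample. Let $\varepsilon(s)$ be the product of $s^2+\omega_r^2$ over the unreliable samples. Then $\varepsilon Z_{ij}\in\mathcal Z$, which proves the first claim.

The map $X\mapsto LXL^\sim$ is bijective, so the $n^2-n$ matrices $Z_{ij}$ are independent over $\mathbb R(s)$. Extend them, by at most $n$ elements of $\mathcal Z$, to a basis of the $\mathbb R(s)$-span of $\mathcal Z$. Write the corresponding functionals $X\mapsto\operatorname{tr}(ZX)$ as the rows of a polynomial matrix $\mathcal M(s)$ with $n^2$ columns. Its kernel is $\mathcal N$. It has a nonzero maximal minor, of degree at most

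$$2l(n^2-n)+2n(l+c)=2(n^2l+nc).$$

This minor has real coefficients, so it vanishes at no more than $n^2l+nc$ of the points $s_r$. There are more reliable samples than that. Choose a reliable $r$ at which the minor is nonzero.

Cramer's rule, applied with this minor, gives a polynomial basis of $\mathcal N$ whose values at $s_r$ form a basis of the complex kernel of $\mathcal M(s_r)$. That kernel contains $\Phi_r$. Since $(L(s_r)\Phi_rL(s_r)^*)_{ii}>0$, some basis element $X$ has $(LXL^\sim)_{ii}(s_r)\ne0$. ∎

The diagonal entries obtained in this way may change sign on the imaginary axis, so ordinary spectral factorization does not apply. We therefore divide the axis between the two half planes. Put

$$\mathbb H=\{\operatorname{Re}s>0\}\cup\{\iota\omega:\omega>0\},$$

so that $\mathbb C\setminus\{0\}$ is the disjoint union of $\mathbb H$ and $-\mathbb H$.

**Lemma 3.** *Let $L$ be admissible. Let $X$ be a real polynomial matrix such that $LXL^\sim$ is diagonal, with nonzero even diagonal entries. Put $Y=J^{-1}X(J^{-1})^\sim$ and $B=n\deg X+2$. For a node $i$ and integers $\mu,\nu$, consider the following conditions on a row $f\in\mathbb C(s)^{1\times n}$:*

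*(i) $f$ has no pole in $\mathbb H$, and $fY$ has no pole in $-\mathbb H$;*

*(ii) $f=O(s^\mu)$ and $fY=O(s^\nu)$ as $s\to0$;*

*(iii) $f\to e_i^T$ and $fY=O(s^{\mu+\nu})$ as $s\to\infty$.*

*They have a solution for some $|\mu|,|\nu|\le B$. For any $\mu,\nu$ and any solution $f$, the row $fJ^{-1}$ is a nonzero rational multiple of $\ell_i$.*

**Proof.** The matrix $\Psi=MYM^\sim=\Gamma^{-1}LXL^\sim(\Gamma^{-1})^\sim$ is diagonal, with nonzero even rational entries $\psi_k$. Put $h=fM^{-1}$, so that $fY=h\Psi(M^\sim)^{-1}$. By Lemma 1, $M^{\pm1}$ are regular on $\mathbb H\cup\{0,\infty\}$, and $(M^\sim)^{\pm1}$ are regular on $(-\mathbb H)\cup\{0,\infty\}$. Since also $M(\infty)=I$, conditions (i)–(iii) hold for $(f,fY)$ exactly when they hold for $(h,h\Psi)$.

Suppose that they hold, and let $k\ne i$. The function

$$w(s)=h_k(-s)\cdot h_k(s)\psi_k(s)$$

has no pole in $-\mathbb H$ by (i). It is even, so it has none in $\mathbb H$ either. By (ii), $s^{-\mu-\nu}w$ is regular at $0$, and is thus a polynomial. By (iii) and $h_k(\infty)=0$, this polynomial vanishes at infinity. Hence $w\equiv0$, and so $h_k\equiv0$. Therefore $fJ^{-1}=h_i\Gamma_{ii}^{-1}\ell_i$, with $h_i(\infty)=1$.

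For existence, use evenness to write

$$\psi_i(s)=\kappa s^{2m}\varphi(s)\varphi(-s),$$

where $\kappa\neq0$, $m\in\mathbb Z$, and $\varphi$ is a quotient of monic complex polynomials with all roots in $-\mathbb H$. Let $\mu$ be the degree of the numerator of $\varphi$ minus that of its denominator, and let $\nu=2m+\mu$. Take $h=(s^\mu/\varphi)e_i^T$. Then $h\Psi=\kappa s^\nu\varphi(-s)e_i^T$, and (i)–(iii) hold.

The poles of $Y$ and of $Y^{-1}=J^\sim X^{-1}J$ at $0$ and $\infty$ have order at most $B$. The same is then true of $\psi_i^{\pm1}$. Thus $|\nu-\mu|\le B$ and $|\nu+\mu|\le B$, which gives $|\mu|,|\nu|\le B$. ∎

These lemmas lead to the following procedure.

> **Algorithm 1: Learning the generative graph from spectral samples**
>
> **Input:** samples $(\omega_r,\Phi_r)$ for $r=1,\dots,q$, and the bounds $l,c$.
> **Output:** the transfer functions $H_{ij}$.
>
> 1. Solve (7), and compute a polynomial basis $\{X_a\}$ of (8).
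> 2. List the matrices $X_a+X_a^\sim$ and $s(X_a-X_a^\sim)$ as $G_0,G_1,\dots$. Find $\tau\in\{1,\dots,2n^2\}$ such that $X=\sum_k\tau^kG_k$ has $\det X\not\equiv0$.
> 3. Compute the roots of $\det X$. Let $\Delta$ be $\det X$ with all factors $s$ removed.
> 4. For each node $i$, try all $|\mu|,|\nu|\le B$ until conditions (i)–(iii) have a solution $f=s^\mu P/\Delta$, where $P$ is a complex polynomial row of degree at most $\deg\Delta-\mu$.
> 5. With this $f$, return $H_{ij}=-(fJ^{-1})_j/(fJ^{-1})_i$ for $j\ne i$.

**Theorem 3.** *Under the assumptions of Lemma 2, Algorithm 1 returns $H$, at the cost stated in Theorem 1(b).*

**Proof.** By Lemma 2, $\dim\mathcal N\le n$, and each $LX_aL^\sim$ is a diagonal matrix $\Psi_a(s)$. Under $G\mapsto LGL^\sim$, the two matrices formed from $X_a$ in Step 2 become

$$\Psi_a(s)+\Psi_a(-s)\qquad\text{and}\qquad s(\Psi_a(s)-\Psi_a(-s)).$$

Both are even. By Lemma 2, for each $i$ at least one $LG_kL^\sim$ has a nonzero $i$th diagonal entry. Every diagonal entry of $LXL^\sim$ is thus a nonzero polynomial in $\tau$, over $\mathbb R(s)$, of degree less than $2n$. So fewer than $2n^2$ values of $\tau$ fail, and the chosen $X$ meets the assumptions of Lemma 3.

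Let $f$ solve (i)–(iii). Since $f=(fY)J^\sim X^{-1}J$, the row $\Delta f$ has no pole in $-\mathbb H$. It has none in $\mathbb H$ by (i). By (ii) and (iii), $s^{-\mu}\Delta f$ is a polynomial row of degree at most $\deg\Delta-\mu$. The search in Step 4 therefore misses no solution, and Lemma 3 proves correctness.

System (7) is linear and has polynomial size. Cramer's rule gives a basis of $\mathcal N$ of degree at most $2n^2(l+c)$. The required ranks and minors can be computed by evaluation and interpolation. Thus $B$ and $\deg\Delta$ are polynomially bounded. In Step 4, conditions (i)–(iii) prescribe Laurent coefficients at $0$, $\infty$, $-1$ and the roots of $\Delta$. They form a linear system of polynomial size in the coefficients of $P$. ∎

### 4.3 The Number of Frequencies

If no efficient algorithm is required, fewer samples suffice.

**Theorem 4.** *Let $L$ and $\tilde L$ be admissible networks of order at most $l$, each with at most $c$ unreliable samples. If $q\ge2nl+2c$, then $H=\tilde H$.*

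**Proof.** At least $2nl$ samples are reliable for both networks, and we use only these. Put

$$T=\tilde LL^{-1}=(\tilde LJ)(LJ)^{-1},\qquad\rho=\sum_iT_{ii}(T^{-1})_{ii}-n.$$

Each product $T_{ii}(T^{-1})_{ii}$ is unchanged when $T$ is multiplied on either side by an invertible diagonal matrix. Replacing $T$ by $\tilde MM^{-1}$ shows that $\rho(\infty)=0$. By Lemma 1, $\rho$ has the denominator $(s+1)^2\chi\tilde\chi$. This has degree at most $2nl$ and no zero in $\operatorname{Re}s\ge0$.

At a common reliable sample, $T(s_r)\Psi T(s_r)^*=\tilde\Psi$ for positive diagonal matrices $\Psi,\tilde\Psi$. So $U=\tilde\Psi^{-1/2}T(s_r)\Psi^{1/2}$ is unitary, and

$$\rho(s_r)=\sum_i|U_{ii}|^2-n\in\mathbb R.\tag{9}$$

Since $\rho$ has real coefficients, $\rho(s)-\rho(-s)$ vanishes at the points $\pm s_r$, of which there are at least $4nl$. Its numerator has degree less than $4nl$, so $\rho$ is even. Hence $\rho$ has no poles, and $\rho\equiv0$.

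By (9), each $U$ is diagonal, and so is each $T(s_r)$. For $i\ne j$, the polynomial $L_{ij}\tilde L_{ii}-\tilde L_{ij}L_{ii}$ thus vanishes at $2nl$ points. Its degree is at most $l$, so it is zero. ∎

The next theorem shows that this count has the right order, however the frequencies are chosen.

**Theorem 5.** *Let $l\ge3$, $\beta=\lfloor(l+1)/4\rfloor$ and $q\le(n-1)\beta+2c$. For any $q$ distinct positive frequencies there are samples, and two admissible networks of order at most $l$ with different generative graphs, such that each network has at most $c$ unreliable samples.*

**Proof.** Put $m=n-1$. It suffices to treat $c=0$ and $q=m\beta$. Indeed, a smaller set of frequencies can be enlarged. Up to $2c$ further frequencies can be split into two groups of size at most $c$, with the samples in each group taken from one of the networks.

*Choice of polynomials.* Order the numbers $t_r=\omega_r^2$ and split them into $\beta$ consecutive blocks of $m$ points. Assign the $k$th point of every block to node $k$, for $k=1,\dots,m$. For $1\le j<\beta$, choose $\theta_j$ strictly between blocks $j$ and $j+1$, and put $v(t)=\prod_j(1-t/\theta_j)$.

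Choose a real polynomial $u_0$ of degree less than $\beta$ with

$$u_0(0)=1,\qquad(-1)^ju_0(\theta_j)>1,\qquad u_0(t_r)\ne\tfrac12.$$

For $\beta=1$, take $u_0=1$. For $\beta>1$, the values $u_0(\theta_j)$ range over an open set, and each $u_0(t_r)$ is a nonconstant affine function of them, so such a choice exists.

For parameters $\delta$ and $\xi\in\mathbb R^q$, let $E_k$ be the polynomial of degree at most $\beta$ with $E_k(0)=1$ and $E_k(t_r)=\delta\xi_r$ at the points assigned to $k$. Put

$$\tilde E_k=E_k+\delta^2t,\qquad u=u_0+m\delta,\qquad g=\sum_{k=1}^m\frac\delta{E_k},\qquad\tilde g=\sum_{k=1}^m\frac\delta{\tilde E_k}.$$

We require

$$2u(t_r)=1+g(t_r)+\tilde g(t_r),\qquad r=1,\dots,q.\tag{10}$$

The node to which $t_r$ is assigned contributes $1/\xi_r+1/(\xi_r+\delta t_r)$ to the right side. The other nodes contribute smooth terms that vanish at $\delta=0$. Thus (10) extends smoothly to $\delta=0$, where it reads $2u_0(t_r)-1=2/\xi_r$. This system has a solution with invertible Jacobian in $\xi$. The implicit function theorem gives a solution $\xi(\delta)$ of (10) for small $\delta>0$.

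As $\delta\to0$, both $E_k$ and $\tilde E_k$ tend to $\prod(1-t/t_r)$, where the product is over the points assigned to $k$. For small $\delta$, each therefore has one simple real root near each of those points, and no other roots. Also, $E_k(t_r)\tilde E_k(t_r)>0$ for all $k$ and $r$.

*The networks.* Label the nodes $0,\dots,m$. Evaluate functions of $t$ at $t=-s^2$, and put

$$f=u+sv,\qquad y=x_0+\delta\sum_{k\ge1}x_k.$$

Define the rows of $L$ and $\tilde L$ by

$$\ell_0x=fx_0-y,\qquad\ell_kx=fE_kx_k-y,\qquad\tilde\ell_0x=sx_0,\qquad\tilde\ell_kx=f\tilde E_kx_k-y.$$

Since $f(0)=1+m\delta$, both networks have the form (1), with nonzero nodal polynomials of degree at most $4\beta-1\le l$. Node $0$ has $m$ parents in the first network and none in the second.

*Admissibility.* The determinant formula for a rank one update gives

$$\det L=f^m(f-1-g)\prod_kE_k,\qquad\det\tilde L=sf^{m-1}(f-\tilde g)\prod_k\tilde E_k.\tag{11}$$

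For $w\in\{0,\,1+g,\,\tilde g\}$, the function $(u-w)/(tv)$ of $t$ vanishes at infinity and has only simple poles. For small $\delta$, its residues are as follows.

- At $\theta_j$ the residue is positive, since $(u-w)(\theta_j)$ and $v'(\theta_j)$ both have sign $(-1)^j$.
- For $w=1+g$, the residue at the root $\tau$ of $E_k$ near block $j$ is $-\delta/(E_k'(\tau)\tau v(\tau))$. It is positive, since $E_k'(\tau)$ has sign $(-1)^j$ and $v(\tau)$ has sign $(-1)^{j-1}$. The same holds for $w=\tilde g$ and $\tilde E_k$.
- At $0$ the residue is $1+m\delta$, $0$ and $1$, for the three choices of $w$ respectively.

Writing $\tau_a\ge0$ for the poles and $\kappa_a>0$ for their residues, we obtain

$$f-w=sv\Big(1+\sum_a\frac{\kappa_as}{s^2+\tau_a}\Big).$$

Away from its poles, the bracket has real part at least $1$ in $\operatorname{Re}s\ge0$. Its poles are simple and cancel the zeros of $sv$, except the zero at $s=0$ when $w=1+g$. Its remaining poles cancel the zeros of $\prod E_k$ when $w=1+g$, and those of $\prod\tilde E_k$ when $w=\tilde g$. Consequently, the only zero of either determinant in (11) with $\operatorname{Re}s\ge0$ is a simple zero at the origin.

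*Equality of the samples.* Evaluate at $s_r$, and put

$$\eta_k=\frac1{E_k}-\frac1{\tilde E_k}=\frac{\delta^2t_r}{E_k\tilde E_k}>0.$$

Choose the positive inverse input levels

$$d_0=1,\qquad\tilde d_0=\frac{|f|^2}{t_r},\qquad d_k=\frac\delta{\eta_kE_k^2},\qquad\tilde d_k=\frac\delta{\eta_k\tilde E_k^2}.$$

For $x\in\mathbb C^n$ and $k\ge1$,

$$d_0|\ell_0x|^2-\tilde d_0|\tilde\ell_0x|^2=|y|^2-2\operatorname{Re}(fx_0\bar y),$$

$$d_k|\ell_kx|^2-\tilde d_k|\tilde\ell_kx|^2=\delta\Big(\frac1{E_k}+\frac1{\tilde E_k}\Big)|y|^2-2\delta\operatorname{Re}(fx_k\bar y).$$

Since $\operatorname{Re}f(s_r)=u(t_r)$, the sum over all nodes is $(1+g+\tilde g-2u)|y|^2$, which is zero by (10). Hence

$$L^*\operatorname{diag}(d)L=\tilde L^*\operatorname{diag}(\tilde d)\tilde L\quad\text{at }s_r.$$

The inverse of this matrix is a sample reliable for both networks. Finally, any positive values at finitely many frequencies are attained by a smooth spectral density. ∎

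**Remark 1.** Theorems 3 and 4 do not use the signs of the $b_{ij}$. They also hold, with $J=I$, for the class of grounded networks in which the nonconstant $\sigma_i$ may have constant terms and $\det L$ has no zero in $\operatorname{Re}s\ge0$.

**Remark 2.** Algorithm 1 makes exact rank decisions, and we claim no analogue of Corollary 1 for it. For estimated samples, Theorem 4 still gives consistency when $c=0$. Fit the coefficients and input levels by least squares over a compact set of admissible networks and positive levels that contains the truth. As the estimates converge, every limit point of the fits reproduces the true samples, and so has the true $H$.

## 5 Illustrative Examples

The following computations are exact and can be checked by hand.

### 5.1 Consensus Dynamics

Suppose that $\sigma=s$ and that the inverse sample at $\omega=1$ is

$$K=\begin{pmatrix}42&-3+3\iota&-36-6\iota\\-3-3\iota&13&-8+4\iota\\-36+6\iota&-8-4\iota&45\end{pmatrix}.$$

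The row sums of $\operatorname{Re}K$ give $d=(3,2,1)^T$. The eigenvalues of $\mathcal C$ in the open right half plane are $4$ and $5$, and the corresponding columns of $V_1$ are $(1,-3,3)^T$ and $(1,-4,6)^T$. Formula (6) returns the directed cycle

$$A=\begin{pmatrix}1&-1&0\\0&2&-2\\-6&0&6\end{pmatrix}.$$

### 5.2 Power Network Dynamics

Take $\sigma_i=s^2+s$, unit symmetric weights and $\Phi_P=I$. The Laplacians of the path $1-3-2$ and of the triangle have a common eigenbasis, with eigenvalues $(0,1,3)$ and $(0,3,3)$. For $\omega^2<1/2$, both satisfy (4), and one sample identifies either network.

At $\omega^2=2$, the matrix $K=(\Lambda-2I)^2+2I$ is the same for both. Thus (4) cannot be dropped, and Theorem 1(a) does not extend to $l=2$.

### 5.3 Thermal Dynamics

For the triangle (3), formula (5) gives $D=I$, $N=0$ and $Q=\Lambda^2$ at every frequency. The positive eigenvalues of $\mathcal C$ are $6$ and $12$, and the columns of $V_1$ are $(1,-1,0)^T$ and $(1,1,-2)^T$. Formula (6) returns all three weights, including the link that the phase test discards.

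## 6 Conclusion

Every admissible network of the form (1) can be reconstructed, with directions and transfer functions, from finitely many values of its output spectrum. One frequency suffices for first order agents. For general agents, $n^2l+1$ frequencies allow polynomial time reconstruction from exact data, and $2nl$ frequencies ensure uniqueness. The latter count is optimal up to a constant factor when $l\ge3$.

We leave open whether a number of frequencies independent of $n$ suffices when $l=2$, whether $O(nl)$ frequencies allow a polynomial time algorithm, and whether Algorithm 1 has a numerically stable version.
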